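\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cut}{\mathcal{R}}
\newcommand{\hp}{\hat p}
\newcommand{\hL}{\hat L}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\|#1\|_{\infty\to2}}

\title{Generative Modeling under an Area Law with Noisy Bonds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a polynomial-time density estimator for distributions on a tree that needs no assumption on rank, hidden variables or condition numbers. The distribution must satisfy an area law, and it is observed after each edge of the tree has been cut independently with a small constant probability. This nonparametric class contains the outputs of tree Born machines with depolarizing noise. The estimator learns its sketch functions from the data, and its error is controlled in total variation. We also show that sketch functions chosen in advance can be exponentially ill-conditioned on this class.
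\end{abstract}

\maketitle

\section{Introduction}

The goal of density estimation is to recover a distribution $p^\star$ on $d$ variables from $N$ independent samples. Tensor networks are used for this task because of an informal principle: if the dependence across each edge of a tree is bounded, which is called an \emph{area law}, then $p^\star$ should be tractable. Tang, Hur, Khoo and Ying \cite{THKY}, extending \cite{TTRS}, obtained an estimator along these lines, called TTNS-Sketch. They assume that $p^\star$ is a Tree Tensor Network State (TTNS) of small bond dimension and that sketch functions are supplied. Their sample complexity depends on the condition numbers of the sketches. This leaves open which distributions admit good sketch functions, and how to find them.

Taken literally, the principle is false. Every density that is within a factor $2$ of uniform obeys an area law, and such densities need exponentially many samples. Low rank does not repair the computational side. The density $2^{-d}(1+\frac12\prod_{k\in V}x_k)$ on $\{\pm1\}^d$ has bond dimension $2$, and estimating it is the problem of learning parity with noise (cf.\ \cite{MR}).

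In this paper, we prove that the principle becomes true once the bonds are slightly noisy. Take any distribution with an area law whose one-site probabilities are bounded below, and cut each edge with probability $\delta$. For every fixed $\delta>0$, the result can be estimated in total variation in polynomial time. This is not a consequence of locality. For small $\delta$, a noisy tree can carry a bit from the root to the leaves while hiding it from every marginal of order less than $d^{1/3}$ (Section \ref{sec:fixed}).

\subsection{Comparison with methods for latent tree models}
Two-state Markov trees are learnable without further conditions \cite{CGG}. With more states, the spectral methods of \cite{MR,HKZ} assume lower bounds on determinants or singular values. Hierarchical models can be learned layer by layer in cases where shallow or low-degree methods fail \cite{Mossel,KM,RDKL}, and we borrow this bottom-up strategy. Those results concern finite hidden state spaces with structural assumptions on the transitions. Here there need not be any hidden states, and the unfolding matrices of $p^\star$ may have exponential rank.

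\subsection{Comparison with methods for Born machines}
Tree Born machines are usually fitted by non-convex likelihood training \cite{Cheng}. Tomography algorithms have guarantees \cite{Cramer,CMS,CC}, but they choose the measurements applied to copies of a quantum state. Our estimator sees only classical samples in one fixed basis.

\subsection{Main contribution}
The contributions are the following.
\begin{enumerate}
\item We prove that an area law and bond noise imply density estimation with polynomial sample size and running time (Theorem \ref{thm:main}). This covers every tree Born machine of bounded bond dimension with depolarizing noise (Proposition \ref{prop:examples}).
\item We derive an approximate form of the low-rank hypothesis of \cite{THKY}. Each unfolding matrix is within $\epsilon$ of a matrix whose rank is polynomial in $1/\epsilon$ and independent of $d$ (Corollary \ref{cor:rank}).
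\item We show that no fixed family of sketch functions of subexponential size is stable on this class (Theorem \ref{thm:fixed}).
\end{enumerate}

Several ingredients are classical. Cutting edges is a version of recombination in population genetics \cite{BB}. For a product distribution it damps high-order interactions, as in low-degree learning \cite{LMN}. We write a power of a Markov operator as a compact part plus a small part, as in \cite{YK}, and we coarsen a bounded kernel as in \cite{FK}. The expansion in small features is modeled on the perturbative sketch of \cite{THKY}.

\subsection{Outline}
Section \ref{sec:model} introduces the model and states the main theorem. Section \ref{sec:idea} explains the main idea. Section \ref{sec:choice} constructs the sketch functions. Section \ref{sec:complexity} gives the algorithm and the proofs. Section \ref{sec:fixed} treats fixed sketch functions.

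\section{Introduction to noisy tree distributions}\label{sec:model}

\subsection{Notation for distribution}
Let $T=([d],E)$ be a tree of maximal degree at most $\Delta$. Node $k$ carries a variable $x_k\in[n_k]$, where $n_k=1$ is allowed. The marginal of a distribution $P$ on $V\subset[d]$ is denoted by $P_V$.

\begin{defn}(Bond noise)
For $\omega\subset E$, the components of $T-\omega$ are called \emph{clusters}. Let $P^\omega$ be the product of the marginals of $P$ on the clusters, and set
\[
\cut_\delta P=\sum_{\omega\subset E}\delta^{|\omega|}(1-\delta)^{|E\setminus\omega|}P^\omega .
\]
\end{defn}

In other words, each edge is cut with probability $\delta$, and each cluster copies its values from its own independent sample of $P$.

\begin{cond}\label{cond:area}(Area law with noisy bonds)
One has $p^\star=\cut_\delta P$, where $0<\delta<1$ and $P$ is a distribution such that:
\begin{enumerate}[(i)]
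\item $P\le\kappa\,P_V\otimes P_{V^c}$ whenever $V$ and $V^c$ are the two sides of an edge;
\item $P(x_k=a)\ge1/\kappa$ for all $k\in[d]$ and $a\in[n_k]$.
\end{enumerate}
\end{cond}

\begin{theorem}\label{thm:main}(Polynomial-time density estimation)
Fix $\Delta,\kappa,\delta$. There are a constant $C$ and an algorithm with the following property. Given $T$, $\epsilon\in(0,\frac12)$ and $N=(d/\epsilon)^C$ independent samples from a distribution $p^\star$ satisfying Condition \ref{cond:area}, the algorithm returns a distribution $\hp$ such that
\[
\|\hp-p^\star\|_1\le\epsilon
\]
with probability at least $1-\epsilon$. Computing $\hp$, evaluating it and sampling from it each take $(d/\epsilon)^{O(1)}$ arithmetic operations.
\end{theorem}

\begin{cor}\label{cor:rank}(Approximate low rank)
Under Condition \ref{cond:area}, the unfolding matrix $p^\star(x_V;x_{V^c})$ at any edge is within $\epsilon$, in the entrywise $l_1$ norm, of a matrix of rank at most $C\epsilon^{-C}$. The constant $C$ depends only on $\Delta,\kappa,\delta$.
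\end{cor}

\subsection{Examples}
A \emph{tree circuit} has at each node a quantum channel from the parent bond to the physical index and the child bonds. The root prepares a state, and all physical indices are measured. A tree Born machine in canonical form is the case of isometric channels.

\begin{prop}\label{prop:examples}
Condition \ref{cond:area} holds in the following cases.
\begin{enumerate}[(i)]
\item $p^\star$ is the output of a tree circuit with bond and physical dimensions at most $r$, and with depolarizing noise of strength $q\in(0,1)$ on every bond and physical index. Here $\delta=q/r$ and $\kappa=r/q$.
\item $p^\star$ is the observed law of a hidden Markov tree on arbitrary state spaces, each transition kernel satisfies $M(z,\cdot)\le\kappa_0M(z',\cdot)$ for all $z,z'$, and each symbol has probability at least $1/\kappa_0$. Here $\delta=1/(2\kappa_0)$ and $\kappa=2\kappa_0$.
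\item $p^\star=\cut_\delta P$ with $P\propto e^fP_0$, where $P_0$ satisfies both parts of Condition \ref{cond:area} with constant $\kappa_0$, and $f$ is any function of all $d$ variables with $|f|\le B$. Here $\kappa=\kappa_0e^{6B}$.
\end{enumerate}
\end{prop}

\subsection{Basic properties}
The next lemma and Proposition \ref{prop:examples} are proved in the Appendix.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item If $V$ is connected, then $(\cut_\delta P)_V=\cut_\delta(P_V)$. For all real $a,b$, one has $\cut_a\cut_b=\cut_{a+b-ab}$. In particular $P=\cut_{-\delta/(1-\delta)}\cut_\delta P$, and each $P^\omega$ is a linear combination of the $(\cut_\delta P)^{\omega'}$ whose coefficients are bounded in terms of $\delta$ and $|E|$.
\item Each of the two bounds
\begin{equation}\label{eq:area}
\kappa^{-1}P_V\otimes P_{V^c}\le P\le\kappa\,P_V\otimes P_{V^c}\qquad\text{for all edges}
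\end{equation}
is preserved by taking a marginal on a connected set, and by cutting edges independently with any probabilities. Moreover, $\cut_\delta P$ satisfies the lower bound with $\delta$ in place of $\kappa^{-1}$.
\end{enumerate}
\end{lemma}

Write $\cut_\delta=\cut_{\delta'}\cut_{\delta'}$, absorb one factor into $P$, and enlarge $\kappa$. We may then assume that $P$ satisfies both bounds in \eqref{eq:area}, and we do so in Sections \ref{sec:idea}--\ref{sec:complexity}. We write $p=p^\star$ and $\rho=1-\delta$.

\section{Main idea of the estimator}\label{sec:idea}

\subsection{Notation for operators}
A \emph{feature map} $\phi$ with values in $\bR^M$ is identified with the operator $c\mapsto\ip c\phi$ into the relevant $L^2$ space. Its singular values are $\sigma_1(\phi)\ge\sigma_2(\phi)\ge\cdots$, and $\|\phi\|_{(s)}=(\sum_j\sigma_j(\phi)^s)^{1/s}$ is its Schatten norm. For an operator $A$ from functions to a Hilbert space, $\|A\|$ is its norm on $L^2$ and $\ninf A$ is its norm on $L^\infty$.

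We use the little Grothendieck theorem \cite[Section 5]{Pisier}. It states that for any such $A$ on a finite set, there is a probability measure $\nu$ with $\|Ag\|\le\sqrt{\pi/2}\,\ninf A\|g\|_{L^2(\nu)}$ for all $g$. Taking the product of these measures gives
\begin{equation}\label{eq:groth}
\ninf{A_1\otimes\cdots\otimes A_b}\le(\pi/2)^{b/2}\prod_i\ninf{A_i}.
\end{equation}

\subsection{The posterior operator}
Root the tree. Let $y_v$ denote the joint variable of $v$ and its descendants, and let $P_v$ and $p_v$ be its laws under $P$ and $p$. Draw $X\sim P_v$, draw the cuts, keep $X$ on the cluster of $v$, and redraw the other clusters. The result is $Y\sim p_v$. Define the contraction
\[
K_v\colon L^2(P_v)\to L^2(p_v),\qquad K_vg=\E[g(X)\mid Y].
\]
The conditional probability given $y_v$ of any event outside the subtree is $K_vg$ for some bounded $g$. It therefore suffices to learn a small space that approximately contains the range of $K_v$. One cannot do this by computing $P$, because undoing the noise on the whole tree amplifies errors exponentially. We undo it only in windows of constant size.

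\begin{defn}(Window)
The window of depth $l$ at $v$ has an interior $I$, consisting of $v$ and its descendants at distance less than $l$, and a boundary $\partial$, consisting of its descendants at distance $l$. It is regarded as a tree on $I\cup\partial$ with variables $x_k$ for $k\in I$ and $y_u$ for $u\in\partial$. The boundary may be empty. The symbol $C_l$ denotes constants that depend only on $\Delta,\kappa,\delta,l$.
\end{defn}

The passage from $X$ to $Y$ can be done in two stages, in either order. Let $X'$ be the result of the cuts on the window edges alone. Let $Y^\flat$ be the result of the cuts below $\partial$ alone. Then $Y$ is obtained from $X'$ by independent channels on the boundary variables, and from $Y^\flat$ by bond noise on the window tree.

Let $m$ be the product of the $p$-marginals of the window variables, and let $m'$ be the product of their $P$-marginals. Let $L$ and $L^\flat$ be the densities of $Y$ and $Y^\flat$ with respect to $m$, and let $L'$ be the density of $X'$ with respect to $m'$. A subscript $V$ denotes the marginal density on a connected set $V$ of window nodes. A subscript $-J$ means that the nodes of $J\subset\partial$ are omitted. By Lemma \ref{lem:basic}, all these densities lie between $\kappa^{-|I\cup\partial|}$ and $\kappa^{|I\cup\partial|}$, and $L\ge L_{-u}/\kappa$ for $u\in\partial$. Bayes' rule gives
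\begin{equation}\label{eq:rec}
K_vg=\frac{F_g}{L},\qquad F_g=\Big(\bigotimes_{u\in\partial}K_u\Big)F'_g,\qquad F'_g=\E[g(X)\mid X']\,L' .
\end{equation}
Note that $\|F'_g\|_{L^2(m')}\le C_l\|g\|_2$ and $\|F'_g\|_\infty\le C_l\|g\|_\infty$.

\subsection{Sketching down the recursion}
Iterating \eqref{eq:rec} raises the number of features to a power at each step. To prevent this, we split $K_u$ into a coarse part of constant dimension and a remainder of small Schatten norm.

\begin{defn}\label{def:sketch}(Sketch at a node)
A \emph{sketch at $u$ with error $\eta$} consists of functions $S_u,\phi_u,t_u$ of $y_u$. The statistic $S_u$ takes at most $R$ values, each with probability at least $\vartheta$. The maps $\phi_u,t_u$ take values in $\bR^{M_u}$. With $E_u=\E[\,\cdot\mid S_u]$ and $B^\circ_ug=\E_{p_u}[t_uK_ug]$, we require:
\begin{enumerate}[({S}1)]
\item $\|(1-E_u)K_u\|\le\mu$, where $\mu=\lambda/5$.
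\item $\|\phi_u\|_{(s)}\le\lambda$.
\item There is an operator $B_u\colon L^2(P_u)\to\bR^{M_u}$ with $\|B_u\|\le1$, $B_u1=0$ and $\ninf{B_u-B_u^\circ}\le\zeta$, such that
\[
\ninf{(1-E_u)K_u-\phi_uB}\le\eta\qquad\text{for both }B=B_u\text{ and }B=B_u^\circ.
\]
\item $M_u\le\Lambda$ and $|\phi_u|,|t_u|\le\Lambda^{C_0}$.
\end{enumerate}
\end{defn}

The operator $B_u$ is used only in the analysis. All errors lie in an interval $[\eta_0,\eta_*]$ specified in Section \ref{sec:complexity}, and $\Lambda=\eta_0^{-s}$. The other parameters depend only on $\Delta,\kappa,\delta$. They are fixed in the order
\begin{equation}\label{eq:order}
l,\quad \lambda,\quad l',\quad \gamma,\quad (R,\vartheta),\quad \zeta,\quad s,\quad (C_0,C_1),
\end{equation}
where $l$ and $l'$ are two window depths, $\gamma$ and $C_1$ appear in Section \ref{sec:choice}, and $\lambda,\gamma,\zeta<1$. Finally, $\eta_*$ is small in terms of all of these.

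Substitute the sketches into \eqref{eq:rec}. Terms with two or more small factors have size $C_l\lambda^2$. Terms with one small factor can be amplified, but only along boundedly many directions, which are visible in the data. In all other directions the noise contracts them (Lemma \ref{lem:contract}). What remains has bounded rank, and a new coarse statistic absorbs it (Lemma \ref{lem:coarse}).

\section{Choice of sketch function}\label{sec:choice}

Throughout this section, all descendants of $v$ have sketches with error at most $\eta\in[\eta_0,\eta_*]$. We construct a sketch at $v$. The construction is written with exact expectations, and Section \ref{sec:prelim} replaces them by sample averages.

\subsection{Local densities}
Consider a window of any depth $l$. Let $\chi_u$ be the vector of indicators of the values of $S_u$, normalized in $L^2(p_u)$. Set
\[
\xi_u=(\chi_u,\phi_u),\qquad A_u=(\chi_u^*K_u,\,B_u),\qquad A^\circ_u=(\chi_u^*K_u,\,B^\circ_u).
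\]
By (S3), both $\xi_uA_u$ and $\xi_uA^\circ_u$ are within $\eta$ of $K_u$ in the norm $\ninf\cdot$. For a connected set $V$ of window nodes, the tensor
\[
\Theta^\circ_V(a)=\frac{1}{m(x_{V\cap I}=a)}\,\E_p\Big[\one\{x_{V\cap I}=a\}\bigotimes_{u\in V\cap\partial}(\chi_u,t_u)\Big]
\]
is observable, and it equals $(\bigotimes_uA_u^\circ)L'_V$.

Define $\hL_V$ by clipping $(\bigotimes_u\xi_u)\Theta_V^\circ$ to $[\kappa^{-|I\cup\partial|},\kappa^{|I\cup\partial|}]$. Define $\hL^\flat_V$ by inserting these functions into the inversion formula of Lemma \ref{lem:basic}(i) and clipping again. We omit the subscript $V$ for the whole window, and we set $\Theta=(\bigotimes_uA_u)L'$.

\begin{lemma}\label{lem:local}
The functions $\hL_V$ and $\hL_V^\flat$ are within $C_l\eta$ of $L_V$ and $L_V^\flat$ in $L^2(m)$. Moreover, $\|\Theta\|_F\le C_l$, $\|\Theta^\circ-\Theta\|_F\le C_l\zeta$, and
\begin{equation}\label{eq:Ftilde}
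\Big\|F_g-\Big(\bigotimes_{u\in\partial}\xi_uA_u\Big)F'_g\Big\|_{L^2(m)}\le C_l\eta\|g\|_\infty .
\end{equation}
\end{lemma}

\subsection{Coarse statistic}\label{sec:coarse}
This step uses the window of depth $l'$. Let $K^\flat h=\E[h(Y^\flat)\mid Y]$ and $Q=K^\flat K^{\flat*}$. For a random set $\omega$ of window cuts, let $O$ be the cluster of $v$, and let $G_\omega$ be the product of $L^\flat_V$ over the other clusters $V$. With $z\sim m$ independent of $\omega$, one has
\begin{equation}\label{eq:kernels}
\begin{aligned}
K^{\flat*}f(y)&=\E_{\omega,z}\big[G_\omega(z)\,f(y_O,z_{O^c})\big],\\
K^\flat h(y)&=\E_{\omega,z}\Big[\frac{G_\omega(y)\,L^\flat(y_O,z_{O^c})}{L(y)}\,h(y_O,z_{O^c})\Big].
\end{aligned}
\end{equation}
Fix an integer $j_0$ with $\Delta\rho^{j_0}\le\frac12$. Composing \eqref{eq:kernels} gives
\begin{equation}\label{eq:chain}
Q^{j_0}f(y)=\E_\tau\big[W(y,\tau)f(y^\tau)\big].
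\end{equation}
Here $\tau$ is a sequence of $2j_0$ independent pairs $(\omega,z)$, the point $y^\tau$ is the result of the successive replacements, and $0\le W\le C_{l'}$ is the product of the weights.

Let $\hat W$ be the same product formed with $\hL$ and $\hL^\flat_V$. Draw $M=\Lambda^{O(1)}$ independent sequences $\tau_i$, and set
\[
\Xi(y)=M^{-1/2}\big(\one\{x_I=a\}\,\hat W(y,\tau_i)\big)_{a,i}.
\]
Then $|\Xi|\le C_{l'}$, so $\E_m[\Xi\Xi^\top]$ has at most $C_{l'}/\gamma^2$ eigenvalues above $\gamma^2$. Project $\Xi$ onto their eigenvectors and round the result to a $\gamma$-net. Let $R$ be a bound on the size of this net. Merge all values of probability below $\gamma^2/R$ into the most likely value. This defines $S_v$, and we take $\vartheta=\gamma^2/(2R)$.

\begin{lemma}\label{lem:coarse}
If $l'$ is large in terms of $\lambda$, and $\gamma,\eta_*$ are small in terms of $l'$ and $\lambda$, then $S_v$ satisfies (S1).
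\end{lemma}

The number $R$ is determined by $l'$ and $\gamma$. It does not depend on the sizes of the sketches below $v$.

\subsection{Perturbative features}\label{sec:features}
This step uses the window of depth $l$. For $J\subset\partial$, let $U_J=(x_I,(S_u)_{u\in\partial\setminus J})$. Let $R_1$ be a bound, depending on $l$ and $R$, for the number of values of $U_J$. Expanding each factor $\xi_uA_u=E_uK_u+\phi_uB_u$ gives
\begin{equation}\label{eq:expand}
\begin{aligned}
\Big(\bigotimes_{u\in\partial}\xi_uA_u\Big)F'_g&=\sum_{J\subset\partial}\Big\langle\beta_J,\bigotimes_{u\in J}\phi_u\Big\rangle,\\
\beta_J&=\Big(\bigotimes_{u\in J}B_u\otimes\bigotimes_{u\notin J}E_uK_u\Big)F'_g .
\end{aligned}
\end{equation}
Each $\beta_J$ is a function of $U_J$ and is linear in $g$. We write $u$ for the subscript $\{u\}$.

Unfold $\Theta^\circ$ with the index of $u$ as the row index, and keep the rows that belong to $t_u$. Let $\Pi_u$ be the projection in $\bR^{M_u}$ onto the left singular vectors with singular value above $\zeta$. These are the visible directions. By Lemma \ref{lem:local}, $\operatorname{rank}\Pi_u\le C_l/\zeta^2$.

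\begin{lemma}\label{lem:contract}(Contraction of invisible directions)
Assume $\eta\le\zeta$. There is a constant $C$, independent of $\zeta$ and $s$, such that
\[
\Big(\sum_{u\in\partial}\int\frac{|(1-\Pi_u)\beta_u|^2}{L_{-u}}\,dm\Big)^{1/2}\le\Big(\frac{\sqrt\kappa}{\delta}\rho^{l/2}+C_l\lambda+C\sqrt\zeta\Big)\|g\|_2 .
\]
\end{lemma}

Set $\theta=1/(40\sqrt\kappa)$. Following the order \eqref{eq:order}, choose $l,\lambda,\zeta$ so that each of the three terms in the parentheses is at most $\theta/6$. Let $\psi_J$ be the vector of indicators of the values of $U_J$, normalized in $L^2(m/\hL_{-J})$. For a constant $H$, let $\Gamma$ be the concatenation of the blocks
\begin{equation}\label{eq:Gamma}
H\psi_\emptyset,\qquad H\psi_u\otimes\Pi_u\phi_u,\qquad \theta\,\psi_u\otimes\phi_u,\qquad H\psi_J\otimes\bigotimes_{w\in J}\phi_w,
\end{equation}
where $u\in\partial$ and $|J|\ge2$.

\begin{lemma}\label{lem:features}
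Let $H=C_l$ be large enough, $\lambda$ small in terms of $l$, and $s$ large. Then there is a linear map $g\mapsto c(g)$ with $|c(g)|\le\|g\|_2$ such that both $\ip{c(g)}{\Gamma/L}$ and $\ip{c(g)}{\Gamma/\hL}$ are within $C_l\eta\|g\|_\infty$ of $K_vg$ in $L^2(p_v)$. Moreover, for some integer $R_2\le2^s-1$,
\begin{equation}\label{eq:tail}
\sum_{j>R_2}\sigma_j(\Gamma/L)^s\le\mu^s\qquad\text{in }L^2(p_v).
\end{equation}
\end{lemma}

\subsection{Compression}\label{sec:compress}
The map $\Gamma/L$ is not computable, and $\Gamma/\hL$ need not satisfy \eqref{eq:tail}. We regress the first on the second. Let $D=\Gamma/\hL$, and let $\mathcal P=D(D^*D+\eta^2)^{-1}D^*$ on $L^2(p_v)$. The feature map $\Phi=\mathcal P(\Gamma/L)$ is computable, since
\[
D^*D=\E_p[DD^\top],\qquad D^*(\Gamma/L)=\E_m[D\Gamma^\top].
\]

Each coordinate of $\Gamma/L$ has norm at most $C_l$, so $\E_p|\Phi|^2\le C\Lambda^{|\partial|}$ for a constant $C$. Set $\Phi$ to zero wherever $|\Phi|^2>C\Lambda^{|\partial|}/\eta_0^2$, and then apply $1-E_v$. Call the result $\Psi$. Write its singular value decomposition as $\Psi=\sum_j\sigma_jf_je_j$, with orthonormal functions $f_j$ and orthonormal vectors $e_j$.

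Let $\eta'=C_l\eta$ with a large enough constant, and let $\sigma_0=2\eta'/\zeta$. For the indices with $\sigma_j>\sigma_0$, define
\[
\alpha_j=2\min(\sigma_j,\mu),\qquad \phi_v=(\alpha_jf_j)_j,\qquad t_v=(f_j/\alpha_j)_j .
\]

\begin{lemma}\label{lem:step}
There are constants $C_0,C_1$ such that $(S_v,\phi_v,t_v)$ is a sketch at $v$ with error $C_1\eta$.
\end{lemma}

\section{Sample complexity bound}\label{sec:complexity}

\subsection{Preliminaries}\label{sec:prelim}
Every expectation in Section \ref{sec:choice} is taken under $p$ or $m$. A sample from $m$ is obtained by splicing independent samples from $p$. By (S4), each step involves $\Lambda^{O(1)}$ functions that are bounded by $\Lambda^{O(1)}$. We use fresh samples at each step, and we will have $\Lambda\ge d/\epsilon$. By Hoeffding's inequality, $\Lambda^{O(1)}$ samples make all estimation errors smaller than any prescribed power of $1/\Lambda$, with total failure probability at most $\epsilon$. We call such errors \emph{negligible}.

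Negligible errors remain negligible under sums, products, clipping, division by quantities that are at least $\Lambda^{-O(1)}$, and inversion of $D^*D+\eta^2$. The construction has two other kinds of operations.
\begin{itemize}
\item \emph{Spectral truncation.} We use the singular vectors of the estimated matrix and never compare them with the exact ones. The proofs use only the singular values, the norm of the discarded part, and orthogonality. These are correct up to negligible errors, so no spectral gap is needed.
\item \emph{Thresholding and rounding.} These are applied to the estimated functions and probabilities. The proofs use only the bounds that they enforce.
\end{itemize}
All requirements of Definition \ref{def:sketch} are proved with slack. We therefore omit negligible terms below.

Lemma \ref{lem:step} loses a constant factor per level. The next lemma shows that logarithmically many levels suffice. Number the nodes so that each set $[k]$ is connected. For $k\ge2$, let $v_k$ be the neighbor of $k$ in $[k-1]$. Let $T_k$ be the subtree of $[k-1]$ within distance $D_0$ of $v_k$, rooted at $v_k$.

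\begin{lemma}\label{lem:depth}
For all $x$, one has $|p(x_k\mid x_{[k-1]})-p(x_k\mid x_{T_k})|\le d(1-\delta/\kappa)^{D_0}$.
\end{lemma}

\subsection{Derivation of the sample complexity}
Choose $D_0=O(\log(d/\epsilon))$ with $d(1-\delta/\kappa)^{D_0}\le\epsilon/(8\kappa d)$. Let $\eta_*$ be the smaller of $\epsilon/(8\kappa d)$ and the constant required by the lemmas. Set $\eta_0=\eta_*C_1^{-D_0-1}$. Then $\Lambda=\eta_0^{-s}=(d/\epsilon)^{O(1)}$.

\begin{algorithm}[h]
\caption{Density estimation with learned sketch functions.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The tree $T$, the parameters $\kappa,\delta,\epsilon$, and samples from $p^\star$.
\STATE Let $\hp(x_1)$ be the empirical distribution of $x_1$.
\FOR{$k=2$ to $d$}
\FOR{each node $v$ of $T_k$, from the leaves to the root}
\STATE Form $S_v$, $\Gamma$ and $(\phi_v,t_v)$ as in Section \ref{sec:choice}, with $\eta=\eta_0C_1^{D_0-\operatorname{depth}(v)}$.
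\ENDFOR
\STATE With $v=v_k$, estimate $h_a=p(x_k=a\mid S_v)+\ip{\E_p[\one\{x_k=a\}\,t_v]}{\phi_v}$ for $a\in[n_k]$.
\STATE Let $\hp(a\mid x_{T_k})\propto\max(h_a,0)$, or uniform if all these numbers vanish.
\ENDFOR
\RETURN $\hp(x)=\hp(x_1)\prod_{k\ge2}\hp(x_k\mid x_{T_k})$.
\end{algorithmic}
\end{algorithm}

\begin{proof}(of Theorem \ref{thm:main})
By Lemma \ref{lem:basic}, the marginal of $p$ on $T_k$ satisfies the same assumptions as $p$. By Lemma \ref{lem:step} and induction, the sketch at $v=v_k$ has error at most $\eta_*$. Conditioning on whether the edge $(v,k)$ is cut gives
\[
p(x_k=a\mid x_{T_k})=K_vg_a,\qquad g_a(X)=\delta P(x_k=a)+\rho P(x_k=a\mid x_{T_k}=X)\in[0,1].
\]
Hence $h_a=E_vK_vg_a+\phi_vB^\circ_vg_a$, which is within $\eta_*$ of $K_vg_a$ by (S3).

Clipping and normalizing at most double the $l_1$ distance to a probability vector. Since $n_k\le\kappa$, Lemma \ref{lem:depth} gives
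\[
\E_p\big\|\hp(\cdot\mid x_{T_k})-p(\cdot\mid x_{[k-1]})\big\|_1\le2\kappa\big(\eta_*+d(1-\delta/\kappa)^{D_0}\big)\le\frac{\epsilon}{2d}.
\]
Replacing the conditional distributions one at a time shows that $\|\hp-p\|_1\le\epsilon$.

There are at most $d^2$ sketches, and each uses $\Lambda^{O(1)}$ samples and operations. On a given input, a sketch is evaluated from the values of the sketches below it on the same input, together with stored values at the points $z$ of Section \ref{sec:coarse}. So evaluation and sequential sampling also take polynomial time.
\end{proof}

\begin{proof}(of Corollary \ref{cor:rank})
Root $V$ at its endpoint $v$ of the edge. For each $z$, the function $y\mapsto p(y,z)/(p_V(y)p_{V^c}(z))$ equals $K_vg_z$ with $0\le g_z\le\kappa$, by \eqref{eq:area}. Apply Lemma \ref{lem:step} to all of $V$, with $\eta_0$ so small that the error at $v$ is at most $\epsilon/(2\kappa)$. By (S2), $\phi_v$ has at most $(2\kappa/\epsilon)^s$ singular values above $\epsilon/(2\kappa)$. By (S3), every $K_vg_z$ is then within $\epsilon$ in $L^2(p_V)$ of a single space of dimension at most $R+(2\kappa/\epsilon)^s$. Multiplying by $p_V(y)p_{V^c}(z)$ and summing gives the claim.
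\end{proof}

\subsection{Proof of results}

\begin{proof}(of Lemma \ref{lem:local})
The functions $L'_V$ are bounded by $C_l$, and $F'_g$ is bounded by $C_l\|g\|_\infty$. Change one tensor factor at a time, and apply \eqref{eq:groth} and (S3) for each value of $x_I$. This gives \eqref{eq:Ftilde}, the bounds on $\Theta$ and $\Theta^\circ-\Theta$, and the bound for $\hL_V$ before clipping. Clipping cannot increase the error. By Lemma \ref{lem:basic}(i), $L^\flat_V$ is a fixed polynomial in the bounded functions $L_{V'}$, which gives the remaining bound.
\end{proof}

\begin{proof}(of Lemma \ref{lem:coarse})
Let $f\in L^2(p_v)$ have norm one, with $E_vf=0$. Since $X\to Y^\flat\to Y$ is a Markov chain, $\|K_v^*f\|\le\|K^{\flat*}f\|$. Since $Q$ is positive semidefinite, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|K_v^*f\|^{2j_0}\le\ip f{Qf}^{j_0}\le\ip f{Q^{j_0}f}.
\end{equation}
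Call $\tau$ \emph{bad} if some $u\in\partial$ belongs to the cluster of $v$ at all $2j_0$ steps, and \emph{good} otherwise. We split \eqref{eq:chain} accordingly.

For $u\in\partial$, let $K^\flat_u$ be the part of $K^\flat$ that comes from the event $u\in O$. This event has probability $\rho^{l'}$ and is independent of $Y^\flat$. By Cauchy--Schwarz,
\[
|K_u^{\flat*}f|^2=\big|\E[f(Y)\one\{u\in O\}\mid Y^\flat]\big|^2\le\rho^{l'}\,\E[f(Y)^2\mid Y^\flat],
\]
and the same holds for any function in place of $f$. So $\|K_u^\flat\|^2\le\rho^{l'}$. As $W\ge0$, the bad sequences contribute at most
\[
\sum_{u\in\partial}\big\langle|f|,(K^\flat_uK_u^{\flat*})^{j_0}|f|\big\rangle\le\Delta^{l'}\rho^{j_0l'}\le2^{-l'} .
\]

If $\tau$ is good, every boundary variable has been replaced, so $y^\tau$ depends on $y$ only through $x_I$. Denote it by $y^{\tau,a}$ when $x_I=a$. If $y\sim m$, then $y^\tau\sim m$. Hence
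\[
\E_\tau\Big[\one\{\tau\text{ good}\}\sum_af(y^{\tau,a})^2\Big]\le\kappa^{|I|}\|f\|^2_{L^2(m)}\le C_{l'}.
\]
By Cauchy--Schwarz, the good sequences contribute at most
\[
C_{l'}\Big(\E_\tau\sum_a\big(\E_m[fL\,\one\{x_I=a\}\,W(\cdot,\tau)]\big)^2\Big)^{1/2}.
\]

Each factor of $W$ is evaluated at a point with law $m$. By Lemma \ref{lem:local}, replacing $W$ by $\hat W$ therefore changes this expression by at most $C_{l'}\eta$. The kernel $\ip{\Xi(y)}{\Xi(y')}$ is an average of $M$ independent bounded kernels, so its distance from its mean in $L^2(m\otimes m)$ is negligible by Chebyshev's inequality. Thus the good sequences contribute at most $C_{l'}(|\E_m[fL\Xi]|+\eta)$.

By construction, $\Xi$ differs from a function of $S_v$ by a feature map of operator norm at most $C_{l'}\gamma$ in $L^2(m)$. Indeed, projection and rounding cost $\gamma$ each, and the merged values have $m$-probability at most $C_{l'}\gamma^2$. Since $E_vf=0$, the function $fL$ is orthogonal in $L^2(m)$ to all functions of $S_v$. Hence $|\E_m[fL\Xi]|\le C_{l'}\gamma$.

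The right side of \eqref{eq:jensen} is thus at most $2^{-l'}+C_{l'}(\gamma+\eta)$. This is below $(\mu/2)^{2j_0}$ for the stated choices.
\end{proof}

\begin{proof}(of Lemma \ref{lem:contract})
In this proof, $C$ may depend on $l,R,\vartheta$. Let $\|g\|_2=1$, and let $\mathcal A$ be the square of the left side. Represent $B_u$ as $B_uh=\E_{P_u}[b_uh]$. Then $\E b_u=0$ and $\E\ip e{b_u}^2\le|e|^2$ for all $e$. Define
\[
a_u=(1-\Pi_u)\beta_u/L_{-u}.
\]
This is a function of $y_{-u}$, and $\sum_u\E_p|a_u|^2=\mathcal A$. Its values lie in a subspace of $\ker\Pi_u$ of dimension at most $R_1$. Every value of $U_u$ has $m$-probability at least $\kappa^{-|I|}\vartheta^{|\partial|}$, so $|a_u|\le C\sqrt{\mathcal A}$ everywhere.

\emph{Step 1: invisible directions stay invisible for every set of cuts.}
Let $e\in\ker\Pi_u$ be a unit vector. By Lemma \ref{lem:local}, the contraction of $\Theta$ with $(0,e)$ at the index of $u$ has norm at most $C_l\zeta$. Integrating out a boundary variable $w$ contracts $\Theta$ with the unit vector $(\chi_w^*1,0)$, and integrating out an interior variable is an average. So the same bound holds when $L'$ is replaced by the product of its marginals over any family of clusters.

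By Lemma \ref{lem:basic}(i), the bound then holds when $L'$ is replaced by the density of $P_v^\omega$, for any set $\omega$ of window edges. Apply $\xi_w$ at the remaining indices and use \eqref{eq:groth}, (S3) and $\eta\le\zeta$. For every scalar function $h$, every $w\ne u$ and every unit vector $e'$, this gives
\begin{align}
\big|\E[\ip e{b_u(X'_u)}\,h(Y_{-u})\mid\omega]\big|&\le C_l\zeta\|h\|_\infty,\label{eq:inv1}\\
\big|\E[\ip e{b_u(X'_u)}\ip{e'}{b_w(X'_w)}\,h(Y_{-\{u,w\}})\mid\omega]\big|&\le C_l\zeta\|h\|_\infty.\label{eq:inv2}
\end{align}

\emph{Step 2: removing the noise in the interior.}
One has $\mathcal A=\sum_u\int\ip{a_u}{\beta_u}\,dm$. By (S1), replacing each $E_wK_w$ by $K_w$ in \eqref{eq:expand} changes $\beta_u$ by at most $C_l\lambda$ in $L^2(m)$. Hence
\[
\mathcal A\le\sum_u\E\big[g(X)\ip{a_u(Y_{-u})}{b_u(X'_u)}\big]+C_l\lambda\sqrt{\mathcal A}.
\]

Let $\mathcal E_u$ be the event that the path from $v$ to $u$ has no cut. It has probability $\rho^l$. Off this event, the window cluster of $u$ is drawn independently of $X$ and of the other clusters. Condition on $\omega$, on $X$ and on the other clusters, and expand $a_u$ in an orthonormal basis of its span. By \eqref{eq:inv1}, the complement of $\mathcal E_u$ contributes at most $C\zeta\sqrt{\mathcal A}$.

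Let $Y^0$ be generated from $X$ in the same way as $Y$, except that no edge between two nodes of $I$ is cut. Given $\mathcal E_u$, one has $X'_u=X_u$, and $Y_{-u}$ can be generated from $Y^0_{-u}$ by a Markov kernel. The kernel draws the cuts inside $I$ off the path, keeps the variables that these cuts do not separate from $v$, and redraws the others.

Let $a^0_u$ be the average of $a_u$ under this kernel. It has the same pointwise bound as $a_u$ and takes values in the same subspace. By Jensen's inequality,
\begin{equation}\label{eq:a0}
\sum_u\E|a_u^0(Y^0_{-u})|^2\le\sum_u\E\big[|a_u(Y_{-u})|^2\mid\mathcal E_u\big]\le\rho^{-l}\mathcal A .
\end{equation}
We have shown that
\begin{equation}\label{eq:step2}
\mathcal A\le\rho^l\sum_u\E\big[g(X)\ip{a^0_u(Y^0_{-u})}{b_u(X_u)}\big]+(C_l\lambda+C\zeta)\sqrt{\mathcal A}.
\end{equation}

\emph{Step 3: orthogonality.}
We realize the noise on the edge above each $u\in\partial$ as a swap. Draw an independent copy $\tilde X_u\sim P_u$. If the edge is not cut, generate $Y_u^0$ from $X_u$ and set $Z_u=\tilde X_u$. If it is cut, generate $Y^0_u$ from $\tilde X_u$ and set $Z_u=X_u$. Define
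\[
f_u=\ip{a_u^0(Y^0_{-u})}{b_u(Z_u)} .
\]
Since $\E b_u=0$, the sum in \eqref{eq:step2} equals $\delta^{-1}\E[g(X)\sum_uf_u]$.

By \eqref{eq:area}, the joint law of $Z_u$ and $Y^0_{-u}$ is at most $\kappa$ times the product of its marginals. Hence $\E f_u^2\le\kappa\,\E|a_u^0|^2$.

Now let $u\ne w$. If the edge above $u$ is not cut, then $b_u(Z_u)$ is centered and independent of everything else in $f_uf_w$. So this case contributes zero to $\E f_uf_w$, and the same holds for $w$. If both edges are cut, then $Y_u^0$ and $Y_w^0$ are independent of $(X,Y^0_{-\{u,w\}})$. Condition on $Y_u^0$ and $Y_w^0$, and on the set $\omega$ of the other cut edges above $\partial$. Then \eqref{eq:inv2} gives $|\E f_uf_w|\le C\zeta\mathcal A$.

Together with \eqref{eq:a0}, these bounds give
\[
\E\Big(\sum_uf_u\Big)^2\le(\kappa\rho^{-l}+C\zeta)\mathcal A .
\]
Apply Cauchy--Schwarz in \eqref{eq:step2} and divide by $\sqrt{\mathcal A}$.
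\end{proof}

\begin{proof}(of Lemma \ref{lem:features})
Every value of $U_J$ has $m$-probability bounded below by a constant. By Lemma \ref{lem:local}, for small $\eta_*$, each coordinate of $\psi_J$ has squared norm in $[\frac12,2]$ in $L^2(m/L_{-J})$.

Write \eqref{eq:expand} as $\ip{c(g)}\Gamma$, assigning $\Pi_u\beta_u$ to the second type of block in \eqref{eq:Gamma} and $(1-\Pi_u)\beta_u$ to the third. By Lemma \ref{lem:contract}, the coefficients of the third type have squared norm at most $2\theta^{-2}(\theta/2)^2\|g\|_2^2=\frac12\|g\|_2^2$. Since $\|\beta_J\|_{L^2(m)}\le C_l\|g\|_2$, the other coefficients satisfy the same bound when $H=C_l$ is large. The two approximation claims follow from \eqref{eq:rec}, Lemma \ref{lem:local} and $\|F_g\|_\infty\le C_l\|g\|_\infty$.

It remains to prove \eqref{eq:tail}. The singular values of $\Gamma/L$ in $L^2(p_v)$ are those of $\Gamma$ in $L^2(m/L)$. Take $s$ with $2^s\ge\Delta^lR_1$, and consider the blocks in turn.

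The first two types have total rank at most $R_1(1+C_l/\zeta^2)$.

For the fourth type, the norms of $L^2(m/L)$ and $L^2(m)$ are comparable within a factor $C_l$, and $m$ is a product measure. So by (S2) these blocks together have Schatten norm at most $C_lR_1^{1/s}\lambda^2\le2C_l\lambda^2$. This is at most $\lambda/10$ when $\lambda$ is small in terms of $l$.

For the third type, consider the operator
\[
\mathcal G\colon\bigoplus_{u,c}L^2(p_u)\to L^2(m/L),\qquad (h_{u,c})\mapsto\sum_{u,c}\psi_{u,c}(y_{-u})\,h_{u,c}(y_u),
\]
where $c$ ranges over the values of $U_u$. For fixed $u$, the functions $\psi_{u,c}$ have disjoint supports, and $1/L\le\kappa/L_{-u}$. So the diagonal block of $\mathcal G^*\mathcal G$ at $u$ has norm at most $2\kappa$.

For $u\ne w$, the block between $(u,c)$ and $(w,c')$ is an integral operator in $(y_u,y_w)$. Its kernel is the integral of $\psi_{u,c}\psi_{w,c'}/L$ over the other variables, which is bounded in terms of $l$ and $\vartheta$. So the off-diagonal part of $\mathcal G^*\mathcal G$ has bounded Hilbert--Schmidt norm, and only boundedly many of its eigenvalues exceed $\kappa$. Therefore $\mathcal G$ is the sum of an operator of bounded rank and an operator of norm at most $\sqrt{3\kappa}$.

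The blocks of the third type form the operator $\theta\,\mathcal G\circ\bigoplus_{u,c}\phi_u$. Apart from a term of bounded rank, its Schatten norm is at most
\[
\theta\sqrt{3\kappa}\,(\Delta^lR_1)^{1/s}\lambda\le\lambda/10 .
\]

Thus $\Gamma$ is the sum of an operator of rank at most $R_2$ and an operator of Schatten norm at most $\lambda/5=\mu$. This implies \eqref{eq:tail}. The number $R_2$ depends on $l,R,\vartheta,\zeta$ but not on $s$, so we may increase $s$ until $2^s\ge R_2+1$.
\end{proof}

\begin{proof}(of Lemma \ref{lem:step})
Property (S1) is Lemma \ref{lem:coarse}. The map $\Psi$ is obtained from $\Gamma/L$ by three contractions of $L^2(p_v)$, so it satisfies \eqref{eq:tail}. Hence
\[
\sum_j\alpha_j^s\le2^s(R_2+1)\mu^s\le(4\mu)^s,
\]
which proves (S2).

For small $\eta_*$ one has $\sigma_0\le\mu$, so each $\alpha_j$ is at least $\sigma_0\ge\eta_0$. Thus $M_v\le\eta_0^{-s}=\Lambda$. Also $|\phi_v|\le2|\Psi|$ and $|t_v|\le|\Psi|/\eta_0^2$. The truncation bounds $|\Psi|$ by a fixed power of $\Lambda$ that does not involve $C_0$. This proves (S4).

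For (S3), let $\|g\|_\infty\le1$. One has $0\preceq\mathcal P\preceq1$ and $\|(1-\mathcal P)D\|\le\eta/2$. So Lemma \ref{lem:features} gives
\[
\|K_vg-\ip{c(g)}\Phi\|\le\|(1-\mathcal P)K_vg\|+\|K_vg-\ip{c(g)}{\Gamma/L}\|\le C_l\eta .
\]
The truncation affects an event of probability at most $\eta_0^2$, and $|K_vg|\le1$. Therefore
\[
(1-E_v)K_vg=\ip{c(g)}\Psi+r(g),
\]
where $r$ is linear and $\ninf r\le\eta'$.

For the retained indices, define
\[
(\tilde Bg)_j=\begin{cases}\ip{f_j}{(1-E_v)K_vg}/(2\mu)&\text{if }\sigma_j\ge\mu,\\ \ip{e_j}{c(g)}/2&\text{if }\sigma_0<\sigma_j<\mu.\end{cases}
\]
By (S1) and $|c(g)|\le\|g\|_2$, one has $\|\tilde B\|^2\le\frac12$. Since $E_vf_j=0$, the $j$-th coordinate of $(B_v^\circ-\tilde B)g$ is zero in the first case and $\ip{f_j}{r(g)}/\alpha_j$ in the second. By Bessel's inequality,
\[
\ninf{B^\circ_v-\tilde B}\le\frac{\eta'}{2\sigma_0}=\frac\zeta4,\qquad\ninf{\phi_v(B_v^\circ-\tilde B)}\le\eta' .
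\]
Moreover, $\phi_vB_v^\circ g$ is the orthogonal projection of $(1-E_v)K_vg$ onto the retained $f_j$. Its error is therefore at most $\sigma_0+\eta'$.

Finally, set $B_vg=\tilde B(g-\E g)$. Then $B_v1=0$ and $\|B_v\|\le1$. Both $B_v^\circ$ and $(1-E_v)K_v$ annihilate constants, so centering at most doubles the errors above. Thus (S3) holds with error $2(\sigma_0+2\eta')$, which is a constant multiple of $\eta$.
\end{proof}

\section{Failure of fixed sketch functions}\label{sec:fixed}

The Markov and perturbative sketch functions of \cite{THKY} are chosen without looking at the data. The following theorem shows that any such choice can be exponentially ill-conditioned, even at bond dimension $2$. The example is in the spirit of \cite{KM}.

\begin{theorem}\label{thm:fixed}
Let $T$ be the complete $6$-ary tree of height $t\ge1$, with $d$ nodes, signs at the leaves, and $n_k=1$ at the other nodes. Let $f_1,\dots,f_M$ be any functions of the leaves with $|f_i|\le1$. Then there are distributions $p_+,p_-$ satisfying Condition \ref{cond:area} with $\kappa=2$ and $\delta=0.01$ such that
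\[
\|p_+-p_-\|_1\ge1.9,\qquad\max_i|\E_{p_+}f_i-\E_{p_-}f_i|\le2\sqrt M\,e^{-d^{1/3}/100}.
\]
\end{theorem}

\begin{proof}
Define $P_\pm$ by giving the root the sign $\pm$. A node with sign $a$ gives its children three independent pairs of signs, each uniform subject to having product $a$. Every edge carries one uniform sign, so Condition \ref{cond:area} holds with $\kappa=2$. Let $q_\pm=\cut_\delta P_\pm$. Cutting an edge replaces its sign by an independent uniform one.

Decode each node as the majority of the three products of its decoded children. Let $e_j$ bound the probability of misreading the sign sent to a node of height $j$. Then $e_0\le\delta/2$ and $e_{j+1}\le\delta/2+3(2e_j)^2$, so $e_j\le0.01$ for all $j$. Hence $\|q_+-q_-\|_1\ge1.9$.

For a set $V$ of leaves, write $x^V=\prod_{k\in V}x_k$. The conditional mean of $x^V$ can depend on the sign sent to a node only if the same is true, for the corresponding parts of $V$, at both children in one of its pairs. By induction,
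\[
b_V:=\E_{q_+}x^V-\E_{q_-}x^V
\]
vanishes unless $|V|\ge2^t$. Cutting the edge above any leaf in $V$ makes the mean zero, so $|b_V|\le2(0.99)^{|V|}$.

Let $p_\pm$ be obtained from $q_\pm$ by multiplying the leaves by a common vector $\sigma$ of signs. If $\sigma$ is uniform, Parseval's identity gives
\[
\E_\sigma\sum_i(\E_{p_+}f_i-\E_{p_-}f_i)^2=\sum_i\sum_V\hat f_i(V)^2b_V^2\le4M(0.99)^{2^{t+1}},
\]
where $\hat f_i$ is the Fourier transform of $f_i$. Some $\sigma$ satisfies this bound, and $2^t\ge d^{1/3}$ because $d\le8^t$.
\end{proof}

\section{Conclusion}
An area law together with constant bond noise makes a distribution on a tree approximately low-rank across every edge, and learnable in polynomial time. The required sketch functions can be computed from the samples, and they cannot in general be fixed in advance.

The result has clear limits. The tree is given and has bounded degree. The output is an autoregressive model built from tree features, not a TTNS. The exponent in Theorem \ref{thm:main} is very large, and we make no claim of practical efficiency. We leave open the case of an unknown tree, and the case in which $\kappa$ grows polynomially with $d$.

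\appendix
\section{Proof of Lemma \ref{lem:basic}}

\begin{proof}(of Lemma \ref{lem:basic})
In a tree, each cluster meets a connected set $V$ in a connected set. So the marginal of $P^\omega$ on $V$ is obtained from $P_V$ by making the cuts that lie inside $V$. Averaging gives $(\cut_bP)_V=\cut_b(P_V)$. This holds for all real $b$ and all signed measures of mass one.

Multiplying these identities over the clusters of $\omega$ gives
\[
(\cut_bP)^\omega=\sum_{\omega'}b^{|\omega'|}(1-b)^{|E\setminus\omega'|}P^{\omega\cup\omega'} .
\]
Summing over $\omega$ with the weights of $\cut_a$ gives $\cut_a\cut_b=\cut_{a+b-ab}$. Applying the same display to $\cut_\delta P$, with $b=-\delta/(1-\delta)$, gives the claim about $P^\omega$.

For (ii), the bounds \eqref{eq:area} survive summation over any variables. Fix an edge $e$ with sides $V,V^c$. The ratio of $P^\omega$ to $(P^\omega)_V\otimes(P^\omega)_{V^c}$ equals one if $e\in\omega$. Otherwise it equals the corresponding ratio for the marginal of $P$ on the cluster containing $e$. The cuts in $V$, in $V^c$ and at $e$ are independent, so averaging over them proves the remaining claims.
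\end{proof}

\section{Proof of Proposition \ref{prop:examples}}

\begin{proof}(of Proposition \ref{prop:examples})
For (i), consider a bond of dimension $r_e\le r$. Let $\sigma_e$ be its marginal state after the noise, so that $(q/r)\,\mathrm{Id}\preceq\sigma_e\preceq\mathrm{Id}$. With $\delta=q/r$, the depolarizing channel is
\[
\varrho\mapsto\delta\operatorname{tr}(\varrho)\,\sigma_e+\big[(1-q)\varrho+\operatorname{tr}(\varrho)(q\,\mathrm{Id}/r_e-\delta\sigma_e)\big].
\]
The bracket is $1-\delta$ times a channel, and this channel also sends the incoming marginal state to $\sigma_e$.

Let $P$ be the output distribution when these channels are used on all bonds. By induction from the root, the bond marginals are unchanged. Resetting the bonds in $\omega$ to their marginal states therefore produces $P^\omega$, and so $p^\star=\cut_\delta P$.

Given any outcomes outside the subtree below $e$, the state of the bond is at most $\mathrm{Id}\preceq(r/q)\sigma_e$. This proves the area law. The noise on the physical indices gives each symbol probability at least $q/r$.

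For (ii), let $\pi$ be the marginal law of a child state. Then $\pi/\kappa_0\le M(z,\cdot)\le\kappa_0\pi$. So $M=\delta\pi+(1-\delta)M'$, where $M'$ is a kernel with the same output marginal and $M'(z,\cdot)\le2\kappa_0\pi$. Let $P$ be the observed law for the kernels $M'$, and argue as in (i).

For (iii), $P$ and all its marginals are within a factor $e^{2B}$ of those of $P_0$.
\end{proof}

\end{document}
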